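# The Exact Minimax Regret of Horizon-Free Exponential Families in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider sequential prediction under logarithmic loss against a regular exponential family of arbitrary dimension. The family is *horizon-free* if the Bayesian strategy with Jeffreys prior is exactly minimax at every horizon, a property that Hedayati and Bartlett characterized by the exchangeability of sequential normalized maximum likelihood. Such families have been determined only in dimension one. We find all of their possible minimax regrets in every dimension, assuming only that no supporting hyperplane of the sufficient statistic carries mass. The regret is always the logarithm of an explicit product of gamma functions and powers. At every horizon it equals the regret of a product of Gaussian and gamma–Gaussian families, which has a transitive symmetry group. The families themselves need not have such a group: we construct horizon-free Gaussian channel models in dimension $d$ that have none, share one regret, and depend on about $d^2/6$ real parameters.

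**Index Terms**

Online Learning, Logarithmic Loss, Minimax Regret, Jeffreys Prior, Exponential Families, Exact Saddlepoint Approximation

## I. Introduction

In online density estimation, a forecaster assigns a density to each outcome before seeing it, and competes under logarithmic loss with the best member of a model chosen in hindsight. The worst-case regret is minimized by normalized maximum likelihood (NML) [20]. In general this strategy must know the horizon and integrate over all possible futures.

Hedayati and Bartlett [13] identified when both difficulties disappear. For regular models, the one-step strategy called sequential NML (SNML) is minimax exactly when it is exchangeable, and exactly when the Bayesian strategy with Jeffreys prior is minimax. They asked which models have this property, naming multi-dimensional exponential families as an open case.

In this paper we determine the values that the prediction game can have for these families. Suppose that a $d$-dimensional regular exponential family has the property and gives no mass to any supporting hyperplane. We show that its minimax regret from time $m$ to time $n$ is $\log C(m)-\log C(n)$, where
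$$C(t)\propto t^{-\ell/2}\prod_{j=1}^r\Gamma\!\left(a_jt-\frac{\nu_j}{2}\right)\left(\frac{e}{a_jt}\right)^{a_jt},\qquad \ell+\sum_{j=1}^r(\nu_j+1)=d.$$
Here the $a_j$ are positive reals, and $\ell$ and the $\nu_j$ are nonnegative integers. Every such choice occurs. We assume no symmetry, closed form or infinite divisibility, and the condition on hyperplanes cannot be dropped.

Each of these regrets belongs to a family with a transitive symmetry group, so one might expect symmetry to be the reason for exact optimality. Our second result shows that it is not. Complex linear channels with independent Gaussian inputs of unknown powers have exactly minimax Jeffreys strategies, but typically no transitive group. Classifying them amounts to classifying point configurations in complex projective space.

The closest earlier result is due to Bartlett, Grünwald, Harremoës, Hedayati and Kotłowski [3]. They solved ordinary differential equations to show that in dimension one only the Gaussian, gamma and Tweedie $3/2$ families qualify. Harremoës [12] related the problem in any dimension to exactness of the renormalized saddlepoint approximation, and judged a complete catalog in higher dimensions to be out of reach. Exact saddlepoint approximations are classified in dimension one [9, 5], and reproductive families give examples in higher dimensions [2, 5]. Kontsevich and Odesskii [15] construct many integrals whose stationary phase expansion has only one term. When a transitive group is assumed, Liang and Barron [16] obtain exactly minimax strategies for expected regret, and gamma products like ours are familiar from Gindikin's work on homogeneous cones [11]. Here the product is derived from optimality alone.

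Our proof borrows the differentiation argument of Ein, Küchle and Lazarsfeld [10], the link between log-concavity and self-concordance used by Bubeck and Eldan [6], an argument of Marcinkiewicz [18], and affine rescaling in the manner of Benzécri [4].

## II. Definitions and Notation

We write $y^n=(y_1,\dots,y_n)$ for outcomes in $\mathbb R^d$ and $\bar x_n$ for their average. The $j$th derivative of $A$ at $\theta$ in direction $\omega$ is $A^{(j)}(\theta)[\omega]$.

**Definition 1** (Regular Exponential Family). *Let $\mu$ be a measure on $\mathbb R^d$ not concentrated on a hyperplane, and let $A(\theta)=\log\int e^{\theta\cdot y}\mu(dy)$. The family $p_\theta(y)=e^{\theta\cdot y-A(\theta)}$, $\theta\in\Theta=\{A<\infty\}$, is regular if $\Theta$ is nonempty and open.*

For a regular family, $M=\nabla A(\Theta)$ is the interior of the convex support of $\mu$ [1, chap. 9]. Put
$$\varphi(x)=\sup_\theta\{x\cdot\theta-A(\theta)\},\qquad D(x,\theta)=A(\theta)+\varphi(x)-x\cdot\theta,$$
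$$J(\theta)=\sqrt{\det A''(\theta)},\qquad I(x,t)=\int_\Theta e^{-tD(x,\theta)}J(\theta)\,d\theta .$$
Thus $J$ is Jeffreys prior, and $D(x,\theta)$ is the Kullback–Leibler divergence from the member with mean $x$ to $p_\theta$.

**Definition 2** (Diffuse). *The family is diffuse if every supporting hyperplane of $M$ has $\mu$-measure zero.*

This holds whenever the sufficient statistic has a Lebesgue density. It also holds for Gaussian exponential families, whose sufficient statistics are polynomials in a variable with a density.

Fix an initial sequence $y^m$ with $\bar x_m\in M$. The regret of a conditional strategy $q$ on $y^n$ is
$$\log\frac{\sup_\theta p_\theta(y^n)}{q(y_{m+1}^n\mid y^m)\,\sup_\theta p_\theta(y^m)}.$$
This is the conditional regret of [13] minus a term fixed by $y^m$. Worst cases are essential suprema, and $R_{m,n}$ denotes the minimax regret. A strategy is minimax, and equals conditional NML, exactly when its regret is almost everywhere constant [13, Section II].

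**Definition 3** (Horizon-Free). *The family is horizon-free if, for some $y^m$ with $\bar x_m\in M$ and a proper Jeffreys posterior, the Bayesian strategy with Jeffreys prior is minimax for every $n>m$.*

Under the regularity conditions of [13, Theorem III.2], this is equivalent to exchangeability of SNML, to optimality of SNML, and to optimality of some Bayesian strategy. Our proofs use only Definition 3. Since $\int p_\theta(y^n)J\,d\theta=e^{n\varphi(\bar x_n)}I(\bar x_n,n)$, the regret of the Jeffreys strategy is
$$\log I(\bar x_m,m)-\log I(\bar x_n,n).\tag{1}$$

Our induction passes through convex functions that need not be cumulant functions.

**Definition 4** (Potential). *A potential is a real-analytic function $A$ on a nonempty open convex set $\Theta\subseteq\mathbb R^d$ that has positive definite Hessian and tends to $+\infty$ at every boundary point. We define $M,\varphi,D,J,I$ by the formulas above. A potential is two-sided if $\varphi=+\infty$ outside $M$.*

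If $A$ is two-sided, then $\varphi$ is also a potential, by lower semicontinuity. The cumulant function of a regular family is a potential. It is two-sided if the family is diffuse: for $x\in\partial M$ with outer normal $\omega$,
$$\varphi(x)\ge\theta\cdot x-\log\int e^{\theta\cdot y+s\omega\cdot(y-x)}\mu(dy)\longrightarrow\infty\qquad(s\to\infty).$$

**Definition 5** (Exact). *Let $x_0=\nabla A(\theta_0)$. Laplace's method, applied on small neighborhoods of $\theta_0$ and $x_0$, defines formal series $c$ and $c^*$ in $1/t$ with constant term one:*
$$\int e^{-tD(x_0,\theta)}J(\theta)\,d\theta\sim\Big(\frac{2\pi}t\Big)^{d/2}c(\theta_0,t),\qquad \int e^{-tD(x,\theta_0)}dx\sim\Big(\frac{2\pi}t\Big)^{d/2}J(\theta_0)\,c^*(\theta_0,t).$$
*The potential is exact if $c(\theta_0,t)=c(t)$ does not depend on $\theta_0$.*

Each coefficient of $c$ is a polynomial in $A''(\theta_0)^{-1}$ and finitely many derivatives of $A$ at $\theta_0$.

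**Definition 6** (Equivalence). *An equivalence between potentials $A$ and $\tilde A$ is an affine bijection $L$ of their domains such that $\tilde A\circ L-A$ is affine. A symmetry is an equivalence of $A$ with itself.*

Equivalences preserve $D$, the Fisher metric, $I$ and $c$. Any bimeasurable transformation of the outcomes that permutes the members of a family induces a symmetry.

**Definition 7** (Gamma–Gaussian Family [7]). *Let $a>0$ and let $\nu\ge0$ be an integer. In the family $\mathcal G_{a,\nu}$ one observes a gamma variable $S$ of shape $a$ and unknown scale, and then $Y\sim N(Su,S\,\mathrm{Id}_\nu)$ with $u\in\mathbb R^\nu$ unknown. The cumulant function of $(Y,-S)$ is $-a\log(w-|u|^2/2)$.*

The maps $(u,w)\mapsto(\lambda u+u_0,\ \lambda^2w+\lambda u\cdot u_0+|u_0|^2/2)$, $\lambda>0$, form a transitive group of symmetries of $\mathcal G_{a,\nu}$.

**Lemma II.1.** *For any potential, the function $t\mapsto I(\nabla A(\theta_0),t)$ on $(0,\infty)$ is determined by $d$ and the series $c(\theta_0,\cdot)$. For a two-sided potential, $J(\theta_0)^{-1}\int_Me^{-tD(x,\theta_0)}dx$ is likewise determined by $d$ and $c^*(\theta_0,\cdot)$.*

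*Proof.* For a unit vector $\omega$, the function $R\mapsto D(x_0,\theta_0+R\omega)^{1/2}$ increases from $0$ to $\infty$. It is analytic with positive derivative, including at $R=0$, so its inverse is jointly analytic in its argument and $\omega$. In polar coordinates it follows that
$$V(\eta)=\int_{D(x_0,\theta)\le\eta^2}J(\theta)\,d\theta$$
is analytic on $[0,\infty)$. If its Taylor series at zero is $\sum v_j\eta^j$, the Laplace series is $\sum v_j\Gamma(j/2+1)t^{-j/2}$. Hence $c(\theta_0,\cdot)$ determines $V$, and $V$ determines $I=\int e^{-t\eta^2}dV(\eta)$. The second claim is proved in the same way, using the potential $\varphi$. □

The next lemma adapts the starting point of [3].

**Lemma II.2.** *The cumulant function of a horizon-free family is exact.*

*Proof.* By (1), there are constants $C_n$ with $I(\bar x_n,n)=C_n$ for almost every continuation of $y^m$.

Fix $x\in M$. For a small $\epsilon>0$, every $x'$ near $x$ equals $\epsilon\bar x_m+(1-\epsilon)x''$ with $x''$ in a compact subset of $M$. Therefore $D(x',\theta)\ge\epsilon D(\bar x_m,\theta)-O(1)$ uniformly in $\theta$, and $I(x',m/\epsilon)$ is bounded. The tails of $I(x',t)$ are then exponentially small in $t$, so its Laplace expansion holds uniformly near $x$.

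Draw the continuation from the member with mean $x$. Almost surely $\bar x_n\to x$, and for each $j$,
$$(n/2\pi)^{d/2}C_n=1+c_1(\bar x_n)n^{-1}+\dots+c_j(\bar x_n)n^{-j}+O(n^{-j-1}),$$
where the $c_i$ are the coefficients of $c$ as functions of the mean. If $c_1,\dots,c_{j-1}$ are constant, this determines $c_j(x)$ from the sequence $(C_n)$. So $c_j$ is constant too. □

## III. Main Results

Theorem III.1 determines the regrets of diffuse horizon-free families. Theorem III.9 shows that many inequivalent families without a transitive group can share one regret. Put
$$\gamma_{a,\nu}(t)=a^{(\nu+1)/2}(2\pi)^{\nu/2}\,\Gamma\!\left(at-\frac\nu2\right)\left(\frac e{at}\right)^{at}.$$

**Theorem III.1.** *For a diffuse regular exponential family of dimension $d$, the following are equivalent.*

*(a) The family is horizon-free.*

*(b) Its cumulant function is exact.*

*(c) There are integers $\ell,r,\nu_1,\dots,\nu_r\ge0$ with $\ell+\sum_j(\nu_j+1)=d$, and reals $a_1,\dots,a_r>0$, such that*
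$$I(x,t)=C(t):=\Big(\frac{2\pi}t\Big)^{\ell/2}\prod_{j=1}^r\gamma_{a_j,\nu_j}(t)\tag{2}$$
*for all $x\in M$ and all $t>t_0=\max_j\nu_j/(2a_j)$, where $t_0=0$ if $r=0$.*

*In that case the Jeffreys strategy is minimax after every initial sequence with $m>t_0$ and $\bar x_m\in M$, and*
$$R_{m,n}=\log C(m)-\log C(n).$$
*Every choice of parameters in (c) is realized by the product of the $\ell$-dimensional Gaussian location family and the families $\mathcal G_{a_j,\nu_j}$.*

The work lies in (b) ⇒ (c). We first show that $\nabla A$ is algebraic, which controls $A$ near the boundary of $\Theta$. We then show that rescalings of $A$ have limits with the same series $c$. A suitable limit splits off one factor of (2).

The first lemma is an instance of the involutivity of the formal Fourier transform; compare [15].

**Lemma III.2.** *If $A$ is exact, then $c(t)\,c^*(\theta_0,-t)=1$ for all $\theta_0$. In particular, $c^*$ does not depend on $\theta_0$.*

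*Proof.* Let $\chi$ be smooth, compactly supported in $\Theta$, and equal to one near $\theta_0$. Put
$$F_\tau(x)=\int\chi(\theta)J(\theta)e^{i\tau(x\cdot\theta-A(\theta))}d\theta .$$
We apply stationary phase [14, Section 7.7]. Away from $\nabla A(\operatorname{supp}\chi)$, the function $F_\tau$ decays faster than every power of $\tau(1+|x|)$. On $M$ it is $(2\pi/i\tau)^{d/2}e^{i\tau\varphi(x)}$ times an asymptotic series with smooth, compactly supported coefficients. Near $\nabla A(\theta_0)$ this series is $c(i\tau)$. Now apply stationary phase to the inversion formula
$$J(\theta_0)e^{-i\tau A(\theta_0)}=\Big(\frac\tau{2\pi}\Big)^d\int F_\tau(x)e^{-i\tau x\cdot\theta_0}dx .$$
The right side has the expansion $J(\theta_0)e^{-i\tau A(\theta_0)}c(i\tau)\,c^*(\theta_0,-i\tau)$. □

**Lemma III.3.** *If $A$ is exact, then each $\partial_iA$ is algebraic over $\mathbb R(\theta_1,\dots,\theta_d)$.*

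*Proof.* Let $N=2d$, $z=(\theta,x)$ and
$$G(z)=A(\theta)-\varphi(x).$$
Extend $G$ holomorphically to a small polydisc $U\subset\mathbb C^N$ centered in $\Theta\times M$. Let $V_k$ be the space of functions $P(z,G(z))$, where $P$ is a polynomial of degree at most $k$. Let $W_{k,r}(z)\subseteq V_k$ consist of those that vanish to order at least $r$ at $z$.

If $G$ is algebraic, we are done. Otherwise $\dim V_k\asymp k^{N+1}$, whereas vanishing to order $\lambda k$ imposes $O(k^N)$ conditions. Hence
$$\text{for every integer }\lambda\ge1,\quad W_{k,\lambda k}(z)\ne0\ \text{ for all large }k.\tag{3}$$
We use basic facts about analytic sets and their tangent cones, for which see [8].

*Step 1: a differential equation for $V_k$.* Let $\chi$ be a cutoff equal to one on the real points of $U$, and consider
$$\int\chi(z)J(\theta)\,e^{i(s\cdot\theta-s'\cdot x-\tau G(z))}dz$$
for $(s,s',\tau)$ whose stationary point lies in $U$. By Lemma III.2, the series contributed by $\theta$ and by $x$ cancel. Up to an error smaller than every power of $\tau$, the integral therefore equals
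$$\Xi=(2\pi/\tau)^dJ(s'/\tau)\exp\{i\tau\varphi(s/\tau)-i\tau A(s'/\tau)\}.$$
All derivatives of both expressions are polynomially bounded. By interpolation, the derivatives of the error are also smaller than every power of $\tau$.

Inserting $F=P(z,G)\in V_k$ into the integral amounts to applying $P(-i\partial_s,i\partial_{s'},i\partial_\tau)$. Each first derivative of $\log\Xi$ is a sum of terms homogeneous of degrees $0$ and $-1$ in $(s,s',\tau)$. So, for a fixed stationary point, the result is $\Xi$ times a polynomial in $1/\tau$ of degree at most $k$.

The coefficient of $\tau^{-k-1}$ therefore vanishes at every real point of $U$. By [14, Theorem 7.7.5], this coefficient is a differential operator of order $2k+2$ applied to $F$, with principal symbol a nonzero multiple of $Q^{k+1}$, where
$$Q=(G'')^{-1}=(A'')^{-1}\oplus\big(-(\varphi'')^{-1}\big).$$
Call the lowest nonzero homogeneous part of a Taylor series its leading form. Freezing $Q$ at a real point, we conclude that the leading form $f$ there of any $F\in V_k$ satisfies
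$$Q(\partial)^{k+1}f=0.\tag{4}$$

*Step 2: vanishing propagates.* Consider families $F(z;\cdot)\in W_{k,\lambda k}(z)$ that depend holomorphically on $z\in U$. Let $\mathcal Z_\lambda\subset U\times U$ be the common zero set of all such families, for all $k\ge1$. It is an analytic set containing the diagonal.

Choose a real $z_0\in U$ outside countably many proper analytic subsets, so that:

- each $\dim W_{k,r}(z)$ takes its generic value at $z_0$;
- each irreducible component of each $\mathcal Z_\lambda$ through $(z_0,z_0)$ contains the diagonal.

By Cramer's rule, every element of $W_{k,r}(z_0)$ extends to a holomorphic family in $W_{k,r}(z)$. Thus the fiber $Z_\lambda$ of $\mathcal Z_\lambda$ over $z_0$ is the common zero set of the spaces $W_{k,\lambda k}(z_0)$. We claim that, on a neighborhood of $z_0$ depending only on $\lambda$,
$$F\in W_{k,r}(z_0)\ \Longrightarrow\ F\text{ vanishes to order at least }r-\lambda k\text{ at each point of }Z_\lambda.\tag{5}$$

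To see this, extend $F$ to a family. A derivative in the parameter $z$ lowers the order of vanishing on the diagonal by at most one. So all $z$-derivatives of order at most $r-\lambda k$ vanish on $\mathcal Z_\lambda$. A component through $(z_0,z_0)$ contains the diagonal, so it projects onto the second factor, and does so submersively at generic points. At those points the $z$-directions span its normal space. Hence the family vanishes to the asserted order along the component, first generically and then everywhere. This proves (5).

The germs $Z_\lambda$ at $z_0$ increase with $\lambda$. Let $q<N$ be their eventual dimension, reached at $\lambda_0$. Let $T$ be the linear span of the tangent cone of $Z_{\lambda_0}$, so that $\dim T\ge q$.

*Step 3: $\dim T=q$, and $Q$ vanishes on the annihilator $T^\perp$.* Suppose not. We estimate
$$H(K,r)=\dim V_K/W_{K,r}(z_0)$$
in two ways. It is the dimension of the span of the leading forms of degree less than $r$ of elements of $V_K$.

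For the upper bound, let $f$ be such a leading form. By (5), $f$ vanishes to order at least $\deg f-\lambda_0K$ at each vector of the tangent cone. So $f$ has degree at most $\lambda_0K$ in the direction of that vector. Choose linear coordinates $(\xi,\eta)$ at $z_0$ whose $\xi$-axes lie in the tangent cone and span $T$. Then $f$ has degree at most $\lambda_0K$ in each $\xi_i$.

If $Q$ does not vanish on $T^\perp$, we can also arrange that $Q(d\eta_1)\neq0$. Then (4) determines $f$ from its terms of degree at most $2K+1$ in $\eta_1$. In either case of our supposition, counting monomials gives
$$H(K,r)\le C_0K^{q+1}r^{N-q-1}\qquad(r\ge K\ge1),\tag{6}$$
with $C_0$ independent of $K$ and $r$.

For the lower bound, fix $\lambda>\lambda_0$. Finitely many functions cut out the germ $Z_\lambda$, and after raising them to powers they lie in a single space $W_{k,\lambda k}(z_0)$. Take $N-q$ generic linear combinations $F_i$ of them, and new generic linear coordinates $(\xi_1,\dots,\xi_q,\eta)$ at $z_0$. The ideal
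$$\mathfrak a=(F_1,\dots,F_{N-q},\xi_1^k,\dots,\xi_q^k)$$
of the local ring $\mathcal O$ has an isolated zero. So for some $b$, every germ is a polynomial of degree less than $b$ modulo $\mathfrak a$. The generators lie in $V_k$, and iteration gives $\mathcal O=V_{b+jk}+\mathfrak a^j$.

Give each $\xi_i$ weight $1/k$ and each $\eta_i$ weight $1/(\lambda k)$. Every monomial of an element of $\mathfrak a^j$ has weight at least $j$. Hence elements of $V_{b+jk}$ realize arbitrary coefficients on the monomials of weight less than $j$. These all have degree less than $\lambda jk$, so
$$H(b+jk,\lambda jk)\ge(jk)^N\lambda^{N-q}/N!.$$
Comparing with (6) as $j\to\infty$ gives $\lambda\le C_0N!$. This is a contradiction, since $\lambda$ was arbitrary.

Now let $Z$ be a small representative of a $q$-dimensional irreducible component of the germ $Z_{\lambda_0}$. Its tangent cone has dimension $q$, so it equals $T$. The space $T$ is invariant under conjugation, and $Q$ is positive on nonzero real covectors involving only $\theta$. Thus $T^\perp$ contains no nonzero covector involving only $\theta$, and $T$ projects onto $\theta$-space. Taking leading forms, we obtain
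$$\text{no nonzero holomorphic function of }\theta\text{ alone vanishes on }Z.\tag{7}$$

*Step 4: $Z$ is algebraic.* Identify $U$ with the graph of $G$, a hypersurface in an open subset of $\mathbb C^{N+1}$. Let $X$ be the Zariski closure of $Z$ in $\mathbb C^{N+1}$. We show that $\dim X=q$.

Since $Z_{\lambda_0}$ is cut out in the graph by polynomials, $X\cap U\subseteq Z_{\lambda_0}$. So $X\cap U=Z$ near a generic point of $Z$, and $\dim X\le q+1$.

Suppose that $\dim X=q+1$. Near a generic point of $Z$, both $X$ and $Z$ are smooth, and polynomials $g_1,\dots,g_{N-q}$ generate the ideal of $X$. On $U$ they cut out $Z$, which has codimension $N-q$. So there they form a regular sequence, and the ideal of $Z$ satisfies $\mathcal I_Z^{\,b}\subseteq(g)$ for some $b$.

By (3) and (5), some nonzero polynomial $P$ of degree at most $k$ restricts on $U$ to a function vanishing to order at least $b(k+1)$ along $Z$. In the ambient algebraic local ring, write $P=\sum_{|\alpha|=j}P_\alpha g^\alpha$ with $j$ maximal. Then $j\le k$. Some $P_\alpha$ is not identically zero on $X$, and hence is nonzero at a nearby point of $Z$. At that point, regularity of the sequence gives $P|_U\notin(g)^{j+1}$. But $P|_U\in\mathcal I_Z^{\,b(k+1)}\subseteq(g)^{j+1}$, a contradiction.

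*Step 5: conclusion.* By (3) and (5), choose $P\ne0$ of degree at most $k$ such that $P|_U$ vanishes to order greater than $k$ along $Z$. Let $j\le k$ be the order of $P$ in $\mathbb C^{N+1}$ at a generic point of $Z$. Its Taylor form of degree $j$ must vanish on the tangent space of the graph. Thus, on $Z$,
$$P^{(j)}(z,G(z))\big[(\omega,\ \omega\cdot\nabla G(z))\big]=0\qquad\text{for all }\omega\in\mathbb C^N.$$
For generic $\omega$, this is a nontrivial polynomial equation for $\omega\cdot\nabla G$ over the function field $\mathbb C(X)$. Hence each $\partial_iA(\theta)|_Z$ is algebraic over $\mathbb C(X)$.

The field $\mathbb C(X)(\partial_iA)$ has transcendence degree $q=\dim Z$ and contains local coordinates on $Z$. Its algebraically independent elements therefore have generically independent differentials. The differentials of $\theta_1,\dots,\theta_d,\partial_iA(\theta)$ are dependent, so these functions satisfy a nontrivial polynomial relation on $Z$. By (7), the relation holds identically. Taking its real or imaginary part finishes the proof. □

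The next condition is a strong form of self-concordance:
$$|A^{(j)}(\theta)[\omega]|\le j!\,\kappa^j\,A''(\theta)[\omega]^{j/2}\qquad(j\ge3,\ \theta\in\Theta,\ \omega\in\mathbb R^d).\tag{8}$$
It is preserved by equivalences and by restriction to affine subspaces. By [19, Theorem 2.1.1], for a potential satisfying (8) there is $\epsilon=\epsilon(\kappa)>0$ such that $A''(\theta)[\omega]\le\epsilon^2$ implies
$$\theta+\omega\in\Theta,\qquad\tfrac14A''(\theta)\preceq A''(\theta+\omega)\preceq4A''(\theta).\tag{9}$$
Call the segment from $\theta$ to $\theta+\omega$ a *step* if $A''(\theta)[\omega]=\epsilon^2$. If $A$ minus an affine function is monotone along a step, then by (9) it changes by at least $\epsilon^2/8$.

**Lemma III.4.** *An exact potential is two-sided if and only if it satisfies (8) for some $\kappa$.*

*Proof.* Assume (8), and let $\varphi(x)<\infty$. If $A(\theta)-x\cdot\theta$ had no minimizer, it would be nonincreasing along some ray. It would then decrease by $\epsilon^2/8$ on each of infinitely many steps, which is impossible. So $x\in M$.

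Conversely, let $A$ be exact and two-sided. Lemmas II.1 and III.2 give a function $C^*$ with
$$\int_Me^{t(x\cdot\theta-\varphi(x))}dx=C^*(t)\,e^{tA(\theta)}J(\theta)\qquad(t>0,\ \theta\in\Theta).\tag{10}$$
The integral is finite because $D(\cdot,\theta)$ is convex with compact sublevel sets. Hence the derivatives of $\Lambda_t=tA+\log J$ are cumulants of log-concave distributions.

We use two standard facts [17, Section 5]. A log-concave density $f$ on $\mathbb R^d$ with covariance $\Sigma$ satisfies $\sqrt{\det\Sigma}\,\sup f\le b_d$. Also, standardized log-concave variables have uniformly exponential tails, so by Cauchy's estimates their $j$th cumulants are at most $j!\,b^j$ in absolute value, for a universal $b$.

Letting $t\to0$ in $\Lambda_t''\succ0$ gives $(\log J)''\succeq0$, so $\Lambda_1''\succeq A''$. The normalized integrand of (10) at $t=1$ has maximum $1/(C^*(1)J)$, so $\det\Lambda_1''\le b_d^2C^*(1)^2\det A''$. These two inequalities imply $\Lambda_1''\preceq\beta A''$ for a constant $\beta$. Then $\Lambda_2''\preceq(\beta+1)A''$. The cumulant bound applied to $A=\Lambda_2-\Lambda_1$ gives (8). □

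**Lemma III.5.** *Let $A$ be exact and two-sided.*

*(i) Let $A_j$ be potentials equivalent to $A$ whose values, gradients and Hessians at a common point converge, with positive definite limiting Hessian. Then a subsequence converges to an exact two-sided potential $A_\infty$ with the same series $c$. Its domain contains every point at which $(A_j)$ is eventually bounded.*

*(ii) Let $\omega_j^1,\dots,\omega_j^k$ be orthonormal for $A''(\theta_j)$. Suppose that, for each $i$ and each real $s$, the sequence $D(\nabla A(\theta_j),\theta_j+s\omega_j^i)$ is eventually bounded. Then some exact two-sided potential with the same dimension and series has $k$ independent lines in its domain.*

*Proof.* For (i), normalize so that $A_j(0)=0$, $\nabla A_j(0)=0$ and $A_j''(0)=\mathrm{Id}$. All $A_j$ satisfy (8) with the same $\kappa$.

Each $A_j$ increases along rays from zero, so any point with $A_j\le R$ is reached within $8R/\epsilon^2+1$ steps. By (9), its norm, gradient, Hessian and inverse Hessian are bounded in terms of $R$. By (8) and (9), a ball around it of radius $\delta_R>0$ lies in the domain, and $A_j$ extends holomorphically to the corresponding complex ball with a bound independent of $j$.

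Set $A_j=\infty$ off its domain, and take a subsequence converging in $[0,\infty]$ at every rational point. If $\liminf A_j(\theta)<\infty$, the limits at nearby rational points are finite. By convexity the subsequence is then eventually bounded near $\theta$, and by Vitali's theorem it converges there with all derivatives.

These points form an open convex set on which the limit $A_\infty$ is analytic, has positive definite Hessian, satisfies (8) and has series $c$. Points with $A_\infty<R$ are at distance at least $\delta_R$ from the boundary, so $A_\infty$ is a potential. It is two-sided by Lemma III.4.

For (ii), apply (i) to $D(\nabla A(\theta_j),\cdot)$ in orthonormal coordinates at $\theta_j$ that extend the given vectors. □

**Lemma III.6.** *An exact two-sided potential is quadratic on every line contained in its domain.*

*Proof.* If the domain contains a line, it contains the parallel line through each of its points. Let $f(s)=A(\theta+s\omega)$ on such a line. By continuity it suffices to treat generic $\theta$, for which $f'$ is algebraic by Lemma III.3.

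The left side of (10) at $\theta+s\omega$ extends to an entire function $L_t(s)$, and
$$tf'=L_{1+t}'/L_{1+t}-L_1'/L_1 .$$
So $f'$ is meromorphic with simple poles, and $t$ times each residue is an integer for every $t>0$. There are therefore no poles. Being entire and algebraic, $f'$ is a polynomial.

Now $L_t$ is a positive multiple of $e^{(t-1)f}L_1$, and $|L_t(s)|\le L_t(\operatorname{Re}s)$. Letting $t\to\infty$ gives $\operatorname{Re}f(s)\le f(\operatorname{Re}s)$. By convexity, $f$ has even degree $k$ and a positive leading coefficient. Taking $s=Re^{2\pi i/k}$ with $R\to\infty$ gives $1\le\cos^k(2\pi/k)$, so $k=2$. □

**Lemma III.7.** *Let*
$$A_0(v,u,w)=h(v)-a\log(w-B_0(v,u)),\qquad B_0=\tfrac12u^{\mathsf T}K(v)u,\quad u\in\mathbb R^\nu,$$
*where $h''$ and $K$ are positive definite and $B_0''$ has rank $\nu$. The Jeffreys integral of $A_0$ centered at $(v_0,0,1)$, with $v$ restricted to a neighborhood of $v_0$, is $\gamma_{a,\nu}(t)$ times the corresponding integral for $h$, provided $t>\nu/(2a)$. In particular, $I=\gamma_{a,\nu}$ for $\mathcal G_{a,\nu}$.*

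*Proof.* Put $\rho=w-B_0$. Then $A_0''=h''+(a/\rho)B_0''+a\,d\rho^2/\rho^2$. The rank condition says that the Schur complement of $K$ in $B_0''$ is zero. Hence
$$\det A_0''=a^{\nu+1}\rho^{-\nu-2}\det K\,\det h''.$$
The divergence is that of $h$ plus $a(\rho-1-\log\rho)+aB_0$. Integration over $u$ cancels $\sqrt{\det K}$ and leaves the factor
$$a^{(\nu+1)/2}\Big(\frac{2\pi}{at}\Big)^{\nu/2}\int_0^\infty e^{-at(\rho-1-\log\rho)}\rho^{-1-\nu/2}d\rho=\gamma_{a,\nu}(t).$$
For $\mathcal G_{a,\nu}$ there is no variable $v$, and transitivity gives the same value at every center. □

*Proof of Theorem III.1.* (a) ⇒ (b) is Lemma II.2.

(c) ⇒ (a), together with the value of $R_{m,n}$, follows from (1). Suitable initial sequences exist by the law of large numbers. The claim about product families follows from Lemma III.7.

(b) ⇒ (c): We show by induction on $d$ that every exact two-sided potential has the same series as one of these $d$-dimensional product families. Lemma II.1 then gives (2).

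The case $d=0$ is trivial. For $d\ge1$, consider all exact two-sided potentials with the given dimension and series. Replace $A$ by one whose domain contains the largest number $\ell_0$ of independent lines.

*Case 1: $\ell_0\ge1$.* Write $\Theta=\Theta'\times\mathbb R^{\ell_0}$. By Lemma III.6,
$$A(v,u)=h(v)+\tfrac12(u-b(v))^{\mathsf T}K(v)^{-1}(u-b(v)),\qquad K(v)\succ0.$$
Put $\psi_\eta(v)=h(v)-b(v)\cdot\eta-\frac12\eta^{\mathsf T}K(v)\eta$. At $u=b+K\eta$, direct differentiation gives
$$A''[(\omega,\omega')]=\psi_\eta''(v)[\omega]+\big|K^{-1/2}\big(\omega'-\partial_\omega(b+K\eta)\big)\big|^2.\tag{11}$$
So $\psi_\eta''(v)[\omega]$ is, for $\omega\neq0$, a positive polynomial of degree at most two in $\eta$.

Suppose this polynomial is nonconstant for some $v$ and $\omega$. Then it grows like $\lambda^2$ along some ray $\eta=\lambda\eta_0$. Consider the line through $(v,b+K\eta)$ with direction $(\omega,\partial_\omega(b+K\eta))$. By (11), this direction is orthogonal to the $u$-directions and has squared length of order $\lambda^2$.

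The restriction of $A$ to this line is a quadratic polynomial in $\lambda$, with coefficients analytic on a fixed interval around zero. Its second derivative is therefore $O(\lambda^2)$ on a fixed interval. Hence the divergence at any fixed multiple of the normalized direction stays bounded as $\lambda\to\infty$. The same holds in the $u$-directions, where $A$ is quadratic. Lemma III.5(ii) now produces $\ell_0+1$ lines, contrary to the choice of $A$.

So the polynomial is always constant, which means that $b$ and $K$ are affine. Then $h(v)=A(v,b(v))$ is a potential satisfying (8), and (11) gives $\det A''=\det h''/\det K$. In the Jeffreys integral centered at $(v_0,b(v_0))$, integration over $u$ leaves $(2\pi/t)^{\ell_0/2}$ times the integral for $h$. Thus $h$ is exact with the same series. It is two-sided by Lemma III.4, and the induction hypothesis applies.

*Case 2: $\ell_0=0$.* Now $\partial\Theta$ is nonempty. Take the minimal polynomials of the $\partial_iA$ given by Lemma III.3. Let $\Pi(\theta)$ be the square-free part of the product of their leading coefficients and discriminants.

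Near a point where $\Pi\ne0$, the gradient of $A$ is bounded. Since $A$ blows up at the boundary, $\partial\Theta\subseteq\{\Pi=0\}$. The boundary has dimension $d-1$, while $\{\Pi=\nabla\Pi=0\}$ has smaller dimension. So we can choose a boundary point with $\nabla\Pi\ne0$. In suitable affine coordinates near it,
$$\Theta=\{(z,w):\rho>0\},\qquad\rho=w-B(z),$$
with $B$ analytic and convex. After moving the point slightly, $B''$ has constant rank $\nu$.

On a small complex polydisc in $(z,\rho)$ with $\{\rho=0\}$ removed, each $\partial_iA$ continues analytically, has finitely many branches, and is bounded by a power of $1/|\rho|$. It is therefore a convergent Laurent series in some $\rho^{1/k}$, with finitely many negative terms and coefficients analytic in $z$. Integrating,
$$A=-a\log\rho+\rho^{-\sigma}g(z,\rho^{1/k}),\tag{12}$$
where $g$ is analytic and $\sigma\ge0$ is chosen minimal. The coefficient $a$ does not depend on $z$, because the $z$-derivatives of $A$ contain no logarithm.

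If $\sigma>0$, fix $z$ with $g(z,0)\ne0$. Then $\partial_w^2A\asymp\rho^{-\sigma-2}$. A vector of unit Hessian length in the $w$-direction has Euclidean length $o(\rho)$, so the divergence at any fixed multiple of it stays bounded as $\rho\to0$. Lemma III.5(ii) produces a line, contrary to $\ell_0=0$. Hence $\sigma=0$, and $a>0$ because $A$ blows up.

The fibers of $\nabla B$ are submanifolds of codimension $\nu$. They are also convex, so they are pieces of affine subspaces. Choose affine coordinates $z=(v,u)$ in which the fiber through our point is $\{u=0\}$, and subtract the tangent affine function of $B$ from $w$. Then
$$B(v,u)=B_0(v,u)+O(|u|^3),\qquad B_0=\tfrac12u^{\mathsf T}K(v)u,\qquad K(v)\succ0.$$
As $\delta\to0$, the functions $\delta^{-2}B(v,\delta u)$ converge smoothly to $B_0$, so $B_0''$ has rank $\nu$. By (12),
$$A(v,\delta u,\delta^2w)+2a\log\delta\ \longrightarrow\ A_0=h(v)-a\log(w-B_0(v,u)),\tag{13}$$
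smoothly for small $v$ and $w>B_0$, where $h(v)=g(v,0,0)$.

The Hessian of $h$ is positive definite. Otherwise $A''(v,0,\delta^2)[\omega]\to0$ for some nonzero $v$-direction $\omega$. By (9), the closure of $\Theta$ would then contain a line, and so would $\Theta$.

Lemma III.5(i) therefore applies to (13) at $(0,0,1)$. It gives an exact two-sided potential $A_\infty$ with series $c$ that extends $A_0$. The function $v\mapsto A_\infty(v,0,1)$ is a potential that extends $h$ and satisfies (8). By Lemma III.7, its series $c_h$ satisfies
$$(2\pi/t)^{d/2}c(t)=\gamma_{a,\nu}(t)\,(2\pi/t)^{(d-\nu-1)/2}c_h(v,t)$$
as an identity of asymptotic series. This holds for small $v$, and then for all $v$ by analyticity of the coefficients. So the extension of $h$ is exact, and it is two-sided by Lemma III.4. The induction hypothesis in dimension $d-\nu-1$ completes the proof. □

**Corollary III.8.** *A diffuse horizon-free family has $R_{m,n}\ge\frac d2\log\frac nm$, with equality only if $r=0$. As $m\to\infty$,*
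$$R_{m,n}=\frac d2\log\frac nm+\Big(\frac1m-\frac1n\Big)\sum_{j=1}^r\frac{3\nu_j^2+6\nu_j+2}{24a_j}+O(m^{-2}).$$
*If $\Theta=\mathbb R^d$, the family is a Gaussian location family.*

*Proof.* The inequality $(\log\Gamma)'(s)<\log s-1/(2s)$ shows that $t^{(\nu+1)/2}\gamma_{a,\nu}(t)$ is strictly decreasing. The expansion is Stirling's formula. The last claim is Lemma III.6. □

We turn to the families themselves. Let $v_1,\dots,v_r$ be nonzero linear forms that span the dual of $\mathbb C^k$. In the *channel family* $\mathcal C(v)$, one outcome consists of the pairs
$$Z_j\sim\mathcal{CN}(0,s_j),\qquad Y_j=v_j(\beta)Z_j+W_j,\qquad j=1,\dots,r.$$
Here $W_j\sim\mathcal{CN}(0,1)$, and all $Z_j$ and $W_j$ are independent. The input powers $s_j>0$ and the channel vector $\beta\in\mathbb C^k$ are unknown.

**Theorem III.9.**

*(a) $\mathcal C(v)$ is a diffuse horizon-free family of dimension $d=r+2k$. For $t>1$, whatever the forms,*
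$$I(x,t)=\gamma_{1,2}(t)^k\,\gamma_{1,0}(t)^{r-k}.$$

*(b) If $r>k$, its symmetry group is not transitive.*

*(c) Fix $r>k$, and consider systems of forms in which any $k$ are independent. Two such families are equivalent exactly when the configurations $[v_1],\dots,[v_r]$ in $\mathbb P^{k-1}(\mathbb C)$ agree up to reordering, a projective transformation and complex conjugation.*

The equivalence classes in (c) depend on $2(k-1)(r-k-1)$ real parameters. For $k=\lfloor d/6\rfloor$ this is $d^2/6-O(d)$.

*Proof.* (a) The natural parameters are $\beta$ and $w_j=1/s_j+|v_j(\beta)|^2$, and
$$A=-\sum_j\log\big(w_j-|v_j(\beta)|^2\big).$$
The sufficient statistic consists of the $-|Z_j|^2$ and $\sum_jZ_j\bar Y_jv_j$, and it has a density. So the family is regular and diffuse.

Its Fisher metric is $\sum_j(ds_j/s_j)^2+2\sum_js_j|v_j(d\beta)|^2$. Jeffreys measure is therefore $2^kP(s)\,d\beta\prod_jds_j/s_j$, where, by the Cauchy–Binet formula,
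$$P(s)=\det\sum_js_jv_j^*v_j=\sum_{|S|=k}|\det v_S|^2\prod_{j\in S}s_j .$$
Put $g_j=\hat s_j/s_j$. The divergence from $(\hat s,\hat\beta)$ is
$$\sum_j(g_j-1-\log g_j)+\sum_j\hat s_j|v_j(\beta-\hat\beta)|^2 .$$
Integration over $\beta$ gives $(\pi/t)^k/P(\hat s)$. Integration over $g$ turns each monomial of $P(s)$ into the same monomial in $\hat s$, multiplied by
$$\big(e^t\,\Gamma(t-1)\,t^{1-t}\big)^k\big(e^t\,\Gamma(t)\,t^{-t}\big)^{r-k}.$$
This factor is the same for all monomials, so $P(\hat s)$ cancels. This proves (a).

(b) In natural coordinates, $J=2^kP(s)\prod_js_j$. Symmetries preserve the squared Fisher norm of $d\log J$, which equals
$$\sum_j(1+\lambda_j)^2=r+2k+\sum_j\lambda_j^2,\qquad\lambda_j=\frac{s_j\partial_jP}{P}\in[0,1],\quad\sum_j\lambda_j=k.$$
If $r>k$, then $P$ has at least two monomials. So some $\lambda_j$ lies in $(0,1)$, and $\sum\lambda_j^2<k$ everywhere. When the variables of one monomial tend to infinity together, $\sum\lambda_j^2\to k$. The invariant is therefore nonconstant.

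(c) An equivalence matches the irreducible quadrics $w_j-|v_j(\beta)|^2$, on which $\nabla A$ has its poles, up to order and constant factors. Comparing their quadratic parts gives, after reordering, a real-linear bijection $T$ of $\mathbb C^k$ with $|\tilde v_j(T\beta)|$ proportional to $|v_j(\beta)|$ for each $j$. So each $\tilde v_j\circ T$ is a nonzero multiple of $v_j$ or of $\bar v_j$.

Any $k+1$ of the $\tilde v_j$ satisfy a linear relation with all coefficients nonzero. Compose this relation with $T$ and separate its linear and antilinear parts. Since any $k$ of the $v_j$ are independent, all $k+1$ terms must be of the same kind. Hence $T$ is linear or antilinear, as required. The converse follows by rescaling the $w_j$. □

## IV. Examples

**Example IV.1.** For Gaussians on $\mathbb R^p$ with unknown mean and covariance, the Wishart integral gives (2) with $\ell=p$, $a_j=1/2$ and $\nu_j=j-1$ for $j=1,\dots,p$. The case $p=1$ is the Gaussian example of [13].

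**Example IV.2.** Take $v_j(\beta)=\sum_{l=0}^{k-1}\beta_le^{-2\pi ijl/r}$ with $r>k$. After a discrete Fourier transform, $\mathcal C(v)$ describes a circularly stationary complex Gaussian signal of unknown spectrum, observed together with its noisy output through an unknown circular filter with $k$ taps. By Theorem III.9, the Jeffreys strategy is exactly minimax after two initial blocks, although the model has no transitive group.

The real analogue of $\mathcal C(v)$ can fail. For real inputs and noise with $r=2$ and $v_1(\beta)=v_2(\beta)=\beta\in\mathbb R$, the factor $P$ becomes $\sqrt{s_1+s_2}$. Then $I$ is proportional to
$$\mathbb E\sqrt{\lambda/g_1+(1-\lambda)/g_2},\qquad\lambda=\hat s_1/(\hat s_1+\hat s_2),$$
with $g_1,g_2$ independent gamma variables. This is strictly concave in $\lambda$, so the family is not horizon-free.

**Example IV.3.** Diffuseness cannot be removed from Theorem III.1. Consider the asymmetric Laplace densities
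$$\sigma^{-1}\exp\Big\{-\frac{y_+}{\sigma p}-\frac{y_-}{\sigma(1-p)}\Big\},\qquad\sigma>0,\ 0<p<1.$$
Their sufficient statistic $(y_+,y_-)$ lies on two supporting lines. Jeffreys measure is proportional to $d\sigma\,dp/(\sigma\sqrt{p(1-p)})$. Integrating over $\sigma$ and putting $p=u^2/(1+u^2)$ gives
$$I(x,t)\propto\Gamma(t)\Big(\frac et\Big)^t\int_{\mathbb R}\frac{(1+z^2)^{-t}}{1+u^2}\,du,\qquad z=\frac{\sqrt{x_2}\,u-\sqrt{x_1}/u}{\sqrt{x_1}+\sqrt{x_2}}.$$
The real rational map $u\mapsto z$ preserves the upper half-plane and fixes $i$, so it preserves the standard Cauchy law. Hence $I\propto t^{-1}\Gamma(t+\frac12)(e/t)^t$ for all $x$, and the family is horizon-free. The coefficient of $1/m-1/n$ in its regret is $-1/24$. By Corollary III.8, no diffuse horizon-free family has this regret.

## V. Discussion

Theorem III.1 gives the complete list of minimax regrets of diffuse horizon-free exponential families. It does not list the families, and Theorem III.9 shows that any such list must contain the projective classification of point configurations in general position. The implication (b) ⇒ (c) uses only that $A$ is a two-sided potential. Through the correspondence in [12], it therefore also determines the normalizing constants of exact renormalized saddlepoint approximations whose rate function is such a potential.

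The case of mass on a supporting hyperplane remains open. Lemmas II.2 and III.3 still show that the mean is an algebraic function of the natural parameter. The rescaling argument no longer applies, however, and Example IV.3 shows that new regrets appear. We do not know whether they always come from quotients of products of gamma functions.
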